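# Training One-bit Embedding Tables in Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding tables hold most of the parameters of a recommender model, and the memory available for training them must be divided between dimension and precision. We determine, up to a constant factor, what a memory budget can buy for dot-product models with a $\beta$-smooth convex loss. We give a one-pass algorithm that trains a table with $n$ rows and $d$ one-bit columns using $d+O(\log d)$ bits per row, including all training state. This number does not depend on $n$. For every data distribution, after $n\cdot\mathrm{poly}(d,\log n)$ examples, the expected loss is within $3.2\beta/d$ of the best real-valued table of any dimension with rows in the unit ball. In the worst case, a real-valued table of dimension $d$ has excess loss $(1-o(1))\beta/(2d)$, and any representation with $B$ bits per row has excess loss $\Omega(\beta/B)$. Thus, for large equal budgets, one-bit training has a better worst-case guarantee than every 8-bit, FP16 or FP32 table. The main tool uses stochastic rounding to sample from the solution of a semidefinite program with a constant number of bits per variable. It also gives the 0.878-approximation for Max-Cut in $O(n)$ bits from a near-linear number of random edges.

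## 1 Introduction

An embedding table assigns a vector to each of a large number of users, items or other entities. Zhang, Yang and Yuen [2018] showed that such tables can be trained in FP16, with no full-precision copy, if updates are rounded stochastically. They also observed that spending the saved memory on twice the dimension lowers the log loss. This raises two questions. How far can precision be traded for dimension? And can the resulting table be trained in about the memory needed to store it?

Their convergence theorem assumes strong convexity, which fails as soon as two trainable embeddings are multiplied. It also has an error term proportional to the rounding unit. Binary networks are commonly trained through real latent weights [Courbariaux et al., 2015], and direct stochastic rounding of binary weights can stall [Li et al., 2017]. Recent methods reduce the training state [Nikdan et al., 2026, Bonin, 2026], and recent scaling laws relate precision to model size in linear regression and retrieval [Zhang et al., 2026, Zhou et al., 2026]. These works do not compare a trained embedding table with the best full-precision table on arbitrary data.

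We answer both questions for dot-product models. We make no assumption of low rank, incoherence, uniform sampling or correct model specification. Specifically,

- We train a table using $1+O(\log d/d)$ bits per weight, uniformly in the number of rows, and reach excess loss $3.2\beta/d$ (Theorem 1).
- We show that this memory is optimal up to a constant factor, even for storing the result. We also show that infinite precision improves the worst-case excess loss at a given dimension by a factor of at most $6.4+o(1)$ (Theorem 4).
- We obtain each column from a Gaussian sampler for a semidefinite program whose primal and dual variables both take $O(\log(1/\epsilon))$ bits per row. This gives the Max-Cut result (Corollary 3).

The closest earlier work concerns max-norm learning. That good one-bit tables *exist* follows from Grothendieck's inequality and sampling [Srebro and Shraibman, 2005, Neyshabur et al., 2014]. The standard efficient learners for arbitrary distributions keep an $n\times n$ matrix [Hazan et al., 2012, Christiano, 2014] or the training sample. At excess loss $1/d$, the sample takes order $d^2\log n$ bits per row. Low-memory semidefinite solvers keep $O(n)$ or more real numbers [Yurtsever et al., 2021, Shinde et al., 2021]. To our knowledge, no earlier near-linear-time method uses a number of bits per row that is independent of $n$.

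Several of our ingredients are known. The outer loop is a conditional gradient method [Jaggi, 2013] with replacement steps [Shalev-Shwartz et al., 2010]. The conversion of vectors to signs follows Krivine [1979], Alon and Naor [2006], and Raghavendra and Steurer [2009]. Adjusting a diagonal with random probes comes from Arora and Kale [2007], representing a solution by a Gaussian sample from Shinde et al. [2021], and coding a stochastically rounded vector with variable-length integers from Alistarh et al. [2017]. The new part is the sampler of Sections 2.1 and 2.2 and its analysis at a precision independent of $n$.

Section 2 describes the algorithm and its guarantee. Section 3 gives the memory layout, and Section 4 gives the lower bounds. All proofs are in Appendix A.

## 2 Training One-bit Embedding Tables with Stochastic Rounding

The $n\ge3$ rows are divided into users and items. An example is a pair $(\pi,\ell)$, where $\pi$ is a probability distribution on user–item pairs and $\ell$ is a loss. A table $V$ with rows $v_i$ gives it the score

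$$s_V=\sum_{i,j}\pi_{ij}\langle v_i,v_j\rangle .$$

A point mass $\pi$ gives matrix factorization, and a product distribution gives a two-tower model with mean pooling. On $[-2,2]$, each loss is convex, $|\ell'|\le1$, and $\ell'$ is $\beta$-Lipschitz. Log loss has $\beta=1/4$.

Examples are i.i.d. from an arbitrary distribution with $\mathbb E|\ell(0)|<\infty$. For a score function $s$, write $L(s)=\mathbb E\,\ell(s)$. The benchmark is

$$L^*=\min\{L(s_V): V\text{ real, of any dimension, with all }\|v_i\|\le1\}.$$

Other norm bounds follow by rescaling the loss. A *one-bit table* is a matrix $Z\in\{\pm1\}^{n\times d}$, scored by

$$s_Z=\frac{c_*}{d}\sum_{z\text{ a column of }Z}h_z,\qquad h_z=\sum_{i,j}\pi_{ij}z_iz_j,\qquad c_*=1.785 .$$

As in Zhang, Yang and Yuen [2018], arithmetic inside the processor is treated as exact. We count every bit that is kept between examples.

**The model update procedure.** Algorithm 1 retrains one column at a time. Let $s'$ be the score with that column left out. To draw a *gradient sample* $(i,j,g)$, take a fresh example, draw $(i,j)\sim\pi$, and draw a sign $g$ with mean $-\ell'(s')$. Put

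$$M=\mathbb E\Big[\tfrac g2(e_ie_j^\top+e_je_i^\top)\Big],\qquad \Gamma(M)=\max\{\langle M,X\rangle:X\succeq0,\ X_{ii}\le1\}\in[0,1].$$

We look for a column $z$ such that $c_*z^\top Mz$ is, in expectation, nearly $\Gamma(M)$ or more. The matrix $M$ is never formed.

> **Algorithm 1** Training a one-bit table
>
> **Require:** Any $Z\in\{\pm1\}^{n\times d}$ and an accuracy $\epsilon$.
>
> Repeat $\lceil d\ln(6/\epsilon)\rceil$ times:
> 1. Choose a column uniformly at random and leave it out of the score.
> 2. Allocate scratch cells (Section 3.1) and compute weight decays $\lambda$ (Algorithm 3).
> 3. Run $k_0$ probes at $\lambda$ (Algorithm 2), convert them to signs (Section 2.2), and overwrite the column.
>
> **return** $Z$

Each row owns one or more scratch *cells*, and each end of a gradient sample is sent to a uniformly random cell of its row. Frequent rows get more cells. There are $N\le9n$ cells, and a sample hits any given cell with probability at most $1/n$. Let $\widetilde M$ be the analogue of $M$ on cells, and let $W=\frac n4\widetilde M$.

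Set $\theta=c\epsilon$ for a sufficiently small absolute constant $c$, and

$$q=\lceil\theta^{-2}\ln N\rceil,\quad \kappa=\frac{\theta^8}{q^3},\quad \gamma=\frac{\theta^2}8,\quad p=\frac{\theta^3}{q^3},\quad \eta=\frac{p\gamma}{4q},\quad T=\Big\lceil\frac1{\eta\theta}\Big\rceil,\quad J=\Big\lceil\theta^{-4}\ln\frac{4NT}\theta\Big\rceil .$$

### 2.1 Probing with stochastic rounding

A probe is a run of noisy mini-batch SGD on a single scratch column, with weight decay $\lambda_i$ in cell $i$. Let $Q$ denote unbiased stochastic rounding to the two neighboring multiples of $\theta^4$, applied independently to each coordinate.

> **Algorithm 2** Probe
>
> **Require:** Weight decays $\lambda\in\mathbb R^N$.
>
> Set $x_0=0$. For $k=0,\dots,q-1$:
> 1. Estimate $Wx_k$ by a mini-batch average $u_k$ of $\frac n8\,g\,(x_{k,j}e_i+x_{k,i}e_j)$ (Section 3.2).
> 2. Set $x_{k+1}=Q\big(x_k+u_k-\mathrm{diag}(\lambda)x_k+\sqrt\theta\,\xi_k\big)$, where $\xi_k\sim\mathcal N(0,I)$.
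> 3. If $\|x_{k+1}\|^2>\theta^{-7}N$, abort and return $0$.
>
> **return** $x_q$

At the start, the direction we are looking for may contribute only about $N^{-1/2}$ to each cell, far below the grid spacing. Unbiased rounding preserves this signal, and the rounding variance is dominated by that of the injected noise.

### 2.2 Low-precision weight decay

The probe is useful when nearly all of its coordinates have variance close to 1. The difficulty is that these variances react to common shifts of $\lambda$ as small as $1/q$, so storing each $\lambda_i$ accurately would take a number of bits that grows with $n$.

We therefore treat the two directions differently. Decreases are tiny and shared by all cells, so one global counter records them. Increases have a size $\gamma$ that does not depend on $n$, and they are applied to a sparse random set of cells. Let $\psi(y)=\Pr[|\mathcal N(0,y)|>1]$.

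> **Algorithm 3** Tuning the weight decay
>
> Set every $\lambda_i=1/4$. Choose a number of rounds uniformly from $\{0,\dots,T-1\}$. In each round:
> 1. Mark cell $i$ if $\lambda_i\le1/4$ and the frequency of $|x_i|>1$ in $J$ probes exceeds $\psi(1+2\theta)$.
> 2. Say that the round *passes* if at least half of $J$ probes do not abort and have $\|x\|^2\le16N$.
> 3. Independently with probability $p$, increase $\lambda_i$ by $\gamma$ in each marked cell.
> 4. If the round passed, decrease every $\lambda_i$ by $\eta$.
>
> **return** $\lambda$

To convert probes to signs we use Krivine's theorem [Krivine, 1979, Alon and Naor, 2006]. Let $K=\pi/(2\ln(1+\sqrt2))<1.783$. For every finite subset $\mathcal C$ of a Euclidean unit ball, there are jointly distributed random functions $f_1,f_2:\mathcal C\to\{\pm1\}$ with

$$\mathbb E f_1(a)f_2(b)=\langle a,b\rangle/K\qquad\text{for all }a,b\in\mathcal C. \tag{1}$$

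Fix absolute constants $k_0$ and $\tau>0$ such that $\tau'=\tau+\sqrt{2/k_0}$ satisfies $1-2\tau'-\tau'^2\ge K/c_*$. Let $\mathcal C$ be a finite $\tau$-net of the unit ball of $\mathbb R^{k_0}$. Each cell divides its $k_0$ probe values by $\sqrt{k_0}$, projects the resulting vector onto the ball, and moves it to the nearest point $a_i\in\mathcal C$. User cells take the sign $f_1(a_i)$, and item cells take $f_2(a_i)$. Each row then independently copies the sign of a uniformly random one of its cells.

### 2.3 Theoretical guarantee

Lemma 5 bounds the noise in a probe, Lemma 7 bounds the effect of a coarse increase in weight decay, and Lemma 8 shows that Algorithm 3 balances the variances. They lead to the main result.

**Theorem 1.** *Let $d\ge1$ and $0<\epsilon\le1/2$. For every distribution of examples, Algorithm 1 returns a one-bit table $Z$ with*

$$\mathbb E\,L(s_Z)-L^*\le\frac{3.19\,\beta}{d}+\epsilon .$$

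*It reads $nd\cdot\mathrm{poly}(\log n,1/\epsilon)$ examples, once each. It never holds more than $nd+O(n\log(1/\epsilon)+\log d)$ bits. The amortized time per example is $\mathrm{poly}(\log n,1/\epsilon)$, in addition to evaluating its score and loss derivative and drawing a pair from it.*

For fixed $\beta$, the choice $\epsilon=\min\{1/2,\beta/(100d)\}$ gives excess loss $3.2\beta/d$ with $d+O(\log d)$ bits per row. If examples can be revisited, far fewer distinct ones are needed.

**Corollary 2.** *Run Algorithm 1 by sampling with replacement from a read-only set of $m$ i.i.d. examples. Then $\mathbb E\,L(s_Z)-L^*\le3.19\beta/d+\epsilon+5\sqrt{n/m}$.*

The last term has the order of the standard generalization bound for full-precision tables [Srebro and Shraibman, 2005]. Algorithms 2 and 3 do not use the division into users and items, which gives a second consequence.

**Corollary 3.** *Given $n\cdot\mathrm{polylog}(n)$ edges drawn independently, in proportion to weight, from any nonnegatively weighted loopless graph on $n$ vertices, one can find a cut whose expected weight is at least $0.878$ times the maximum. The algorithm uses one pass, $n\cdot\mathrm{polylog}(n)$ time and $O(n)$ bits.*

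## 3 System Implementation

We now show that all scratch data fit in $O(n\log(1/\theta))$ bits. Split the rows, or the cells, into $\lceil\log_2n\rceil$ blocks of nearly equal size. A *buffer* holds one integer of $O(\log(n/\theta))$ bits for each member of one block. Whenever a count or a sum is needed for every row or cell, we compute it one block at a time, with fresh samples or probes for each block.

### 3.1 Allocating cells

Let $\mu_i$ be the probability that a gradient sample contains row $i$, so $\sum_i\mu_i=2$. We use $O(n\log(n/\theta))$ samples per block to estimate these probabilities. By the Chernoff bound, with probability at least $1-\theta$ all estimates satisfy $|\hat\mu_i-\mu_i|\le\frac12\max(\mu_i,1/n)$.

Give row $i$ exactly $n_i=\lceil2n\hat\mu_i\rceil+1$ cells. On the good event, $n\mu_i\le n_i\le3n\mu_i+3$. Hence $N\le9n$, and each cell is hit with probability at most $1/n$. If the total ever exceeds $9n$, we output an arbitrary column.

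### 3.2 Storing probes and weight decays

A stored iterate is $\theta^4$ times an integer vector whose mean square is at most $\theta^{-15}$. By concavity of the logarithm, its Elias code has length $O(N\log(1/\theta))$. We keep the position of every $\lceil\log_2n\rceil$-th entry, which gives random access in polylogarithmic time within the same space bound. The numbers $n_i$ are stored in the same way, with a prefix sum at each indexed position.

For each block, the mini-batch in Algorithm 2 has $\lceil n/\kappa\rceil$ samples. Since $g=\pm1$, the sums are integer multiples of $\theta^4$ and fit exactly in the buffer. The finished block is rounded and appended to the code of $x_{k+1}$. We abort as soon as the running squared norm is too large.

The weight decay has the form $\lambda_i=\frac14+\gamma t_i-\eta t$, where $t_i$ counts the increases in cell $i$ and $t$ counts the rounds that passed. We always have $\lambda_i\le\frac14+\gamma$ and $\eta t\le2/\theta$. Thus $t_i=O(\theta^{-3})$.

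What remains is one mark per cell, a constant number of finished probes, the constant-size functions $f_1,f_2$, and a constant number of global counters. One column uses $O(TJq\,(n/\kappa)\log^2n)=n\cdot\mathrm{poly}(\log n,1/\epsilon)$ examples. This proves the resource bounds in Theorem 1.

## 4 Dimension versus Precision

The lower bounds use the squared loss $\frac\beta2(s-y)^2$ with $|y|\le1$ and $\beta\le1/3$, which meets our assumptions. Both are elementary. The first rests on the trace inequality behind the bound of Welch [1974].

**Theorem 4.**

*(a) For even $n\ge2d$, there is a distribution with $L^*=0$ on which every real table of dimension $d$, of any norm, has loss at least*

$$\frac\beta2\cdot\frac{(1-2d/n)^2}{(\sqrt d+1)^2}.$$

*(b) Let $B$ be a positive integer and $n$ a multiple of $12B$. Consider any scheme that predicts from $nB$ stored bits, with an arbitrary decoder and free data-independent randomness. There is a distribution with $L^*=0$ on which its expected loss is at least $\beta/(23B)$.*

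Table 1 applies Theorems 1 and 4 to a budget of $B$ bits per row.

| Representation | Dimension | Worst-case excess loss |
|---|---|---|
| Any FP32 table | $B/32$ | $\ge16\,\beta/B$ |
| Any FP16 table | $B/16$ | $\ge8\,\beta/B$ |
| Any 8-bit table | $B/8$ | $\ge4\,\beta/B$ |
| **Algorithm 1, including training state** | $B-O(\log B)$ | $\le3.2\,\beta/B$ |
| Any representation | – | $\ge\beta/(23B)$ |

Table 1: Bounds up to factors $1+o(1)$, for fixed $\beta$, as $B\to\infty$ and $n/B\to\infty$. The lower bounds allow unlimited data, time and training memory.

For each of the first three formats, there is therefore a distribution on which Algorithm 1 beats every table in that format at equal memory. These are worst-case comparisons. On data of very low rank, a short high-precision table can still be better.

## 5 Conclusions and Future Work

With $B$ bits per row, the best worst-case excess loss of a dot-product embedding model is of order $\beta/B$. One-bit weights attain it, and they can be trained in one pass using little more memory than the finished table.

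The result is theoretical. The constants and the degree of the polynomial in the number of examples are large, and we have not tried to reduce them. We leave open whether simultaneous SGD on all columns has a similar guarantee at a precision independent of $n$. We also leave open the case of a nonconvex network on top of the embeddings.

## References

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NeurIPS*, 2017.

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

P.-O. Bonin. Error diffusion replaces latent weights: Training binary-weight language models on a few bits of dithered state. arXiv:2610.34566, 2026.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

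M. Courbariaux, Y. Bengio, and J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. In *NeurIPS*, 2015.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

B. Neyshabur, Y. Makarychev, and N. Srebro. Clustering, Hamming embedding, generalized LSH and the max norm. In *ALT*, 2014.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

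P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. In *SODA*, 2009.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

N. Shinde, V. Narayanan, and J. Saunderson. Memory-efficient structured convex optimization via extreme point sampling. *SIAM J. Math. Data Sci.*, 2021.

N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *COLT*, 2005.

L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

A. Yurtsever, J. Tropp, O. Fercoq, M. Udell, and V. Cevher. Scalable semidefinite programming. *SIAM J. Math. Data Sci.*, 2021.

D. Zhang, X. Tang, Y. Liang, and D. Zou. Scaling laws for precision in high-dimensional linear regression. arXiv:2602.19241, 2026.

J. Zhang, J. Yang, and H. Yuen. Training with low-precision embedding tables. Preprint, 2018.

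S. Zhou, Y. Song, J. Leng, X. Wang, T. Fan, and H. Wang. Bit-aware scaling laws for memory-bounded dense retrieval. arXiv:2612.05551, 2026.

## A Proofs

Throughout, $\theta$ is below a sufficiently small absolute constant. Until Lemma 10 we assume that the allocation of cells succeeded. For matrices, $\|\cdot\|_s$ is the Schatten norm and $\|\cdot\|$ is the operator norm.

Let $P_{ij}$ be $n$ times the probability that a sample hits the cells $\{i,j\}$. Then $P$ is symmetric, its row sums are at most 1, and $|W_{ij}|\le P_{ij}/8$. So $W$ has zero diagonal and $\|W\|\le1/8$. Define

$$A=I+W-\mathrm{diag}(\lambda),\qquad \Sigma_k=\theta\sum_{j<k}A^{2j},\qquad \Sigma=\Sigma_q,\qquad y_i=\Sigma_{ii},\qquad Y=\sum_iy_i .$$

Every $\lambda$ below has all $\lambda_i\le\frac14+\gamma$, and therefore $A\succeq I/2$. Call $\lambda$ *admissible* if also $Y\le2000N$. In that case $\theta\|A\|^{2q-2}\le2000N$, and the choice of $q$ gives

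$$\|A\|\le1+\theta,\qquad \lambda_i=1-A_{ii}\ge-\theta. \tag{2}$$

### A.1 Noise in a Probe

**Lemma 5.** *Let $\lambda$ be admissible, and run Algorithm 2 without its abort rule. There are a vector $w\sim\mathcal N(0,\Sigma)$ and numbers $b_i\ge0$ such that*

$$\mathbb E(x_{q,i}-w_i)^2\le\frac{\theta^7}4y_i+b_i,\qquad \sum_ib_i\le\frac{6\theta^8Y}q .$$

*In particular, $\mathbb E\|x_q-w\|^2\le\theta^6N$. The abort rule would be triggered with probability at most $\theta^2$.*

*Proof.* Write

$$x_{k+1}=Ax_k+\zeta_k+\sqrt\theta\,\xi_k+\rho_k,$$

where $\zeta_k=u_k-Wx_k$ is the sampling error and $\rho_k$ is the rounding error. In this order, the three noise terms are martingale differences, so all cross terms have mean zero. Let $w=\sqrt\theta\sum_{k<q}A^{q-1-k}\xi_k$.

**Rounding error.** The conditional covariance of $\rho_k$ is at most $(\theta^8/4)I$. Hence $\sum_kA^{q-1-k}\rho_k$ has covariance at most $(\theta^7/4)\Sigma$.

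**Sampling error.** A sample contributes a vector $v$ with at most two nonzero entries, so $vv^\top\preceq2\,\mathrm{diag}(v_i^2)$. Different blocks use independent samples. With $\Omega_k=\mathbb E x_kx_k^\top$, it follows that

$$\mathbb E\zeta_k\zeta_k^\top\preceq\kappa D(\Omega_k),\qquad D(\Omega):=\mathrm{diag}\Big(\sum_jP_{ij}\Omega_{jj}\Big)_i,$$

and therefore

$$\Omega_{k+1}\preceq A\Omega_kA+2\theta I+\kappa D(\Omega_k).$$

Taking the diagonal contracts every Schatten norm, and $P$ contracts every $\ell_s$ norm. So $\|D(\Omega)\|_s\le\|\Omega\|_s$ for $1\le s\le\infty$.

Put $r=q-1$ and $\omega=(Y/\theta)^{1/r}$. Since $Y/\theta$ is at least both $\mathrm{tr}A^{2r}$ and $N$, we have $\|A\|_{2r}^2\le\omega$ and $\|I\|_r\le\omega$. Let $\nu_k=\|\Omega_k\|_{r/k}$ for $0\le k\le r$, with $r/0=\infty$. Hölder's inequality gives

$$\nu_{k+1}\le(1+\kappa)\omega\nu_k+2\theta\omega^{k+1}.$$

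Since $\nu_0=0$ and $\kappa q\le1$, we get $\nu_k\le6\theta q\,\omega^k$.

For $l\le q$, let $\chi_l=\sum_{k<l}A^{l-1-k}\zeta_k$. The matrix $A^{2(l-1-k)}$ is a product of $r-k$ factors, each equal to $A^2$ or $I$. Its Schatten $r/(r-k)$ norm is thus at most $\omega^{r-k}$. By Hölder's inequality again,

$$\mathbb E\|\chi_l\|^2\le\kappa\sum_{k<l}\omega^{r-k}\nu_k\le6\kappa q^2Y=6\theta^8Y/q. \tag{3}$$

Taking $b_i=\mathbb E\chi_{q,i}^2$ proves the first claim.

**Aborts.** Let $\tilde x_k=x_k-\chi_k$. Applying Hoeffding's lemma to each rounding gives $\mathbb E e^{\langle v,\tilde x_k\rangle}\le e^{v^\top\Sigma_kv}$ for all $v$. Put $s=1/(8\|\Sigma_k\|)$ and average over $v\sim\mathcal N(0,2sI)$. Then

$$\mathbb E e^{s\|\tilde x_k\|^2}\le\det(I-4s\Sigma_k)^{-1/2}\le e^{4sY}.$$

Since $4Y\le\theta^{-7}N/8$,

$$\Pr\big[\|\tilde x_k\|^2>\theta^{-7}N/4\big]\le e^{-s\theta^{-7}N/8}\le64\,\theta^7\|\Sigma_k\|/N. \tag{4}$$

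We claim that $\sum_{k\le q}\|\Sigma_k\|\le9\theta^{-3}N$.

*Case 1: $\|A\|^2\ge e^{\theta^2/4}$.* Here $\|\Sigma_{k+1}\|\ge e^{\theta^2/4}\|\Sigma_k\|$ and $\|\Sigma_q\|\le Y$. The sum is at most $5\theta^{-2}Y\le9\theta^{-3}N$.

*Case 2: $\|A\|^2<e^{\theta^2/4}$.* Since $q\le2\theta^{-2}\ln N$, we have $\|A\|^{2j}\le\sqrt N$ for $j\le q$. The sum is at most $\theta q^2\sqrt N\le9\theta^{-3}N$.

So the probabilities in (4) sum to $O(\theta^4)$. By (3) and Markov's inequality, some $\|\chi_k\|^2$ exceeds $\theta^{-7}N/4$ with probability $O(\theta^{15})$. An abort requires one of these events. □

### A.2 Accuracy of the Tests

Put $\sigma_i^2=\max(1,y_i)$. Call cell $i$ *reliable* if $\mathbb E(x_{q,i}-w_i)^2\le\theta^6\sigma_i^2$ in Lemma 5. An unreliable cell has $b_i>\theta^6\sigma_i^2/2$, so

$$\sum_{i\text{ unreliable}}\sigma_i^2\le12\theta^2Y/q\le\theta N/q. \tag{5}$$

**Lemma 6.** *If $\lambda$ is admissible, the following hold in a round of Algorithm 3 with probability at least $1-\theta/T$.*

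1. *Every reliable cell with $\lambda_i\le1/4$ and $y_i\ge1+3\theta$ is marked, and no reliable cell with $y_i<1+\theta$ is marked.*
2. *The round passes if $Y\le2N$, and it does not pass if $Y\ge1000N$.*

*Proof.* By Hoeffding's inequality and the choice of $J$, all $N+1$ frequencies are within $\theta^2$ of their means with the stated probability.

For the first claim, let $i$ be reliable. Then $\Pr[|x_{q,i}-w_i|>\theta^2\sigma_i]\le\theta^2$. The density of $|w_i|$ is at most $1/\sigma_i$ everywhere if $y_i\ge1$, and at most 1 on $[1/2,\infty)$ if $y_i<1$. Thus $|w_i|$ is within $\theta^2\sigma_i$ of 1 with probability at most $2\theta^2$. Including aborts, the mean frequency for cell $i$ is within $4\theta^2$ of $\psi(y_i)$. The claim follows because $\psi$ is increasing and $\psi'\ge1/5$ on $[1,1.1]$.

For the second claim, suppose first that $Y\le2N$. Then $\mathbb E\|x_q\|^2\le4N$, so the event counted in step 2 has probability at least $3/4-\theta^2$.

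Suppose now that $Y\ge1000N$. The event then requires $\|x_q-w\|^2>N$ or $\|w\|^2\le25N\le Y/40$. The former has probability at most $\theta^6$. For the latter, use

$$\mathbb E e^{-s\|w\|^2}=\det(I+2s\Sigma)^{-1/2}\le(1+2sY)^{-1/2}$$

with $s=20/Y$. The probability is at most $\sqrt{e/41}<0.3$. □

### A.3 Effect of a Coarse Step

**Lemma 7.**

*(a) Increasing a single $\lambda_i$ by $t\ge0$ changes $y_i$ to a value at least $\phi_t(y_i)$, where*

$$\phi_t(y)=\max\Big\{\frac{y}{1+2ty/\theta},\ ye^{-4qt}\Big\}.$$

*(b) If $\lambda$ is increased by $t\ge0$ on a set $R$, the new variances $y'$ satisfy $\sum_iy_i'\le Y$ and*

$$\|y'-y\|_1^2\le8qtY\sum_{i\in R}y_i .$$

*(c) $\sum_{i:\lambda_i>1/4}(y_i-1)_+\le\frac12\sum_i(y_i-1)_+$.*

*Proof.* (a) Write $m_a=(A^a)_{ii}$. These are the moments of a probability measure on $[1/2,\infty)$. Differentiation gives

$$-\frac{\partial y_i}{\partial\lambda_i}=\theta\sum_{k=1}^{q-1}\ \sum_{a+b=2k-1}m_am_b .$$

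In each product, one index is even and the other is odd. The even moments that occur sum to at most $y_i/\theta$. So do the odd ones, since $m_b\le(m_{b-1}+m_{b+1})/2$. The right side is therefore at most $2y_i^2/\theta$.

Also $m_am_b\le m_{2k-1}\le2m_{2k}$, so the right side is at most $4qy_i$. Integrating these two differential inequalities proves (a).

(b) Let $A'$ be the new matrix. Then $I/2\preceq A'\preceq A$, and monotonicity of eigenvalues gives $\sum_iy_i'\le Y$. For scalars $a,b\ge1/2$, we have $|a^k-b^k|\le2k(a^k+b^k)|a-b|$, and hence

$$(a^k-b^k)^2\le2k(a^{2k}-b^{2k})(a-b).$$

Apply this to each pair of eigenvalues of $A$ and $A'$, weight it by the squared inner product of the corresponding eigenvectors, and sum. For $k<q$, this yields

$$\|A^k-A'^k\|_F^2\le2k\,\mathrm{tr}\big[(A^{2k}-A'^{2k})(A-A')\big]\le2qt\sum_{i\in R}(A^{2k})_{ii}.$$

Now $\sqrt{y_i}$ is the Euclidean norm of the concatenated rows $\sqrt\theta\,(e_i^\top A^k)_{k<q}$. By the triangle inequality,

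$$\sum_i\big(\sqrt{y_i}-\sqrt{y_i'}\big)^2\le2qt\sum_{i\in R}y_i .$$

Since $\sum_i(\sqrt{y_i}+\sqrt{y_i'})^2\le4Y$, the Cauchy–Schwarz inequality gives (b).

(c) The same description of $\sqrt{y_i}$, together with $e_i^\top A^k=\sum_jA_{ij}e_j^\top A^{k-1}$ for $k\ge1$, gives

$$\sqrt{y_i}\le\sqrt\theta+(1-\lambda_i)\sqrt{y_i}+\tfrac18\sum_jP_{ij}\sqrt{y_j}.$$

If $\lambda_i>1/4$, rearranging and squaring gives $y_i\le32\theta+\frac12\sum_jP_{ij}y_j$. Thus $(y_i-1)_+\le\frac12\sum_jP_{ij}(y_j-1)_+$. Sum over these $i$. □

### A.4 Convergence of the Weight Decay

Consider the *corrected* run of Algorithm 3. In it, any outcome of steps 1 and 2 that violates the conclusions of Lemma 6 is replaced by one that satisfies them, still marking only cells with $\lambda_i\le1/4$.

**Lemma 8.** *The corrected run stays admissible and agrees with the actual run with probability at least $1-\theta$. Its output satisfies $\mathbb E\|y-\mathbf 1\|_1\le26\theta N$.*

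*Proof.* Initially $A\preceq\frac78I$, so $Y\le5\theta N$. Step 3 does not increase $Y$. Since $A\succeq I/2$, step 4 multiplies $Y$ by at most $e^{4q\eta}\le e^{\theta^3}$, and it occurs only if $Y<1000N$. This proves admissibility. Lemma 6 and a union bound prove the agreement.

We use the potential

$$\Phi(\lambda)=\sum_i\lambda_i+\theta\sum_{k<q}\frac{\mathrm{tr}A^{2k+1}}{2k+1},\qquad \frac{\partial\Phi}{\partial\lambda_i}=1-y_i .$$

Fix a round. Condition on $\lambda$, on the marked set $S$, and on whether the round passes. Put $E_+=\sum_i(y_i-1)_+$ and $E_-=\sum_i(1-y_i)_+$.

**Step 3.** Let $R\subseteq S$ be the random set that is increased. Each cell of $S$ belongs to $R$ independently with probability $p$, so

$$\mathbb E\,\Phi(\lambda+\gamma\mathbf 1_R)-\Phi(\lambda)=-p\int_0^\gamma\sum_{i\in S}\mathbb E\big[y_i(\lambda+t\mathbf 1_{R\cup\{i\}})-1\big]\,dt .$$

The function $\phi_t$ is increasing and 1-Lipschitz, and $\phi_t(y)\le y$. Whether or not $i\in R$, Lemma 7(a) gives

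$$y_i(\lambda+t\mathbf 1_{R\cup\{i\}})\ge\phi_t\big(y_i(\lambda+t\mathbf 1_R)\big)\ge\phi_t(y_i)-|y_i(\lambda+t\mathbf 1_R)-y_i| .$$

By Lemma 7(b) and Jensen's inequality, the expected sum of the last terms is at most $3Y\sqrt{qp}\le\theta N/q$. Define $G(y)=\gamma^{-1}\int_0^\gamma(\phi_t(y)-1)\,dt$. The expected change of $\Phi$ is then at most

$$-p\gamma\Big(\sum_{i\in S}G(y_i)-\frac{\theta N}q\Big). \tag{6}$$

We always have $G\ge-1$. We claim that $G(y)\ge y/q$ when $y\ge1+\theta$. For such $y$ and all $t\le\gamma$,

$$\phi_t(y)\ge\frac{1+\theta}{1+\theta(1+\theta)/4}\ge1+\frac\theta2 .$$

This proves the claim for $y\le4$, because $q\ge\theta^{-2}$. If $y>4$, then $\phi_t(y)-1\ge y/4$ for $t\le1/(8q)$, and $1/(8q)\le\gamma$. So $G(y)\ge y/(32q\gamma)\ge y/q$.

By Lemma 7(c), the cells with $\lambda_i\le1/4$ carry at least half of $E_+$. By the marking rule in Lemma 6 and by (5), the reliable marked cells therefore have total variance at least $E_+/2-4\theta N$. Each of them has $y_i\ge1+\theta$. There are at most $\theta N/q$ unreliable cells. Hence

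$$\sum_{i\in S}G(y_i)\ge(E_+/2-5\theta N)/q .$$

Since $p\gamma=4q\eta$, the quantity (6) is at most $-\eta(2E_+-24\theta N)$.

**Step 4.** If the round passes, $\Phi$ changes by at most

$$\eta(e^{4q\eta}Y-N)\le\eta(E_+-E_-+\theta N).$$

If it does not pass, $\Phi$ does not change and $E_+-E_-=Y-N>0$. So the bound $\eta(E_+-E_-+\theta N)$ holds in both cases.

Adding the two steps, the expected change in a round is at most

$$-\eta\big(\|y-\mathbf 1\|_1-25\theta N\big).$$

Initially $\Phi\le N/2$, and always $\Phi\ge-\theta N$ by (2). Sum over $T$ rounds and use $\eta T\ge1/\theta$. The average of $\mathbb E\|y-\mathbf 1\|_1$ over these rounds is at most $26\theta N$. □

### A.5 From Probes to a Column

**Lemma 9.** *The run of Algorithm 3 determines a matrix $X\succeq0$ with unit diagonal such that*

$$\mathbb E\langle\widetilde M,X\rangle\ge\Gamma(\widetilde M)-O(\theta).$$

*Each later probe $x$ can be coupled with a vector $\bar w$ such that $\mathbb E\sum_i\min(1,|x_i-\bar w_i|)=O(\theta N)$. Given the run, these vectors $\bar w$ are independent with law $\mathcal N(0,X)$.*

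*Proof.* If the run needed a correction, take $X=I$ and independent Gaussian vectors. This event has probability at most $\theta$, and the two quantities are bounded by 1 and $N$ in absolute value. It therefore suffices to treat the corrected run.

Since $W$ has zero diagonal, $\Gamma(W)$ is attained at some $X^*$ with unit diagonal. By (2),

$$\Gamma(W)=\langle A-I,X^*\rangle+\sum_i\lambda_i\le\theta N+\sum_i\lambda_i .$$

For $a\ge0$, we have $(a-1)\sum_{k<q}a^{2k}=(a^{2q}-1)/(a+1)\ge-1$. Together with $|\lambda_i|\le1$, this gives

$$\langle W,\Sigma\rangle=\langle A-I,\Sigma\rangle+\sum_i\lambda_iy_i\ge\Gamma(W)-2\theta N-\|y-\mathbf 1\|_1 .$$

Put $X_{ij}=\Sigma_{ij}/\sqrt{y_iy_j}$, noting that $y_i\ge\theta$. Then

$$|X_{ij}-\Sigma_{ij}|\le|1-\sqrt{y_iy_j}|\le|1-y_i|+|1-y_j|,$$

so $|\langle W,X-\Sigma\rangle|\le\|y-\mathbf 1\|_1/4$. Lemma 8, $\widetilde M=4W/n$ and $N\le9n$ give the first claim.

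For the second, take $\bar w_i=w_i/\sqrt{y_i}$, with $w$ from Lemma 5. Given $\lambda$, we have $\mathbb E|w_i-\bar w_i|\le|y_i-1|$ and $\mathbb E\|x_q-w\|_1\le\theta^3N$. The abort probability is at most $\theta^2$. Apply Lemma 8 once more. □

**Lemma 10.** *The new column $z$ in Algorithm 1 satisfies $c_*\,\mathbb E\,z^\top Mz\ge\Gamma(M)-\epsilon/2$.*

*Proof.* A failed allocation has probability at most $\theta$ and costs $O(\theta)$, so assume that the allocation succeeded. Giving each cell the vector of its row shows that $\Gamma(\widetilde M)\ge\Gamma(M)$. Rows choose their cells independently and $M$ has zero diagonal. By (1),

$$K\,\mathbb E\,z^\top Mz=\mathbb E\sum_{i,j}\widetilde M_{ij}\langle a_i,a_j\rangle. \tag{7}$$

Let $\hat U_i\in\mathbb R^{k_0}$ collect the probe values of cell $i$, divided by $\sqrt{k_0}$. Define $U_i$ in the same way from the Gaussian vectors of Lemma 9. Let $\Pi$ be the projection onto the unit ball, and put

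$$a_i^\circ=\Pi U_i+(a_i-\Pi\hat U_i).$$

Then $\|a_i^\circ\|\le1+\tau$ and $\|a_i-a_i^\circ\|\le\min(2,\|\hat U_i-U_i\|)$. Since $\sum_j|\widetilde M_{ij}|\le1/(2n)$, Lemma 9 shows that replacing each $a_i$ by $a_i^\circ$ changes (7) by $O(\theta)$.

Now regard $U_i$ and $a_i^\circ$ as elements of the Hilbert space of square-integrable random vectors. There $U_i$ has norm 1. Since $\|\Pi U_i-U_i\|\le|\,\|U_i\|^2-1|$, the difference $a_i^\circ-U_i$ has norm at most $\tau+\sqrt{2/k_0}=\tau'$.

The matrix $\widetilde M$ couples only user cells to item cells. If the user vectors have norm at most $s$ and the item vectors have norm at most $t$, the associated bilinear form is therefore at most $st\,\Gamma(\widetilde M)$ in absolute value. Expanding around $U_i$ gives

$$\mathbb E\sum_{i,j}\widetilde M_{ij}\langle a_i^\circ,a_j^\circ\rangle\ge\mathbb E\langle\widetilde M,X\rangle-(2\tau'+\tau'^2)\Gamma(\widetilde M)\ge\frac K{c_*}\Gamma(\widetilde M)-O(\theta).$$

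Combine this with (7), and take the constant in $\theta=c\epsilon$ small enough. □

### A.6 Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* The resource bounds were shown in Section 3. Let $s^*$ be the score of a table attaining $L^*$, and let $s$ be the current score. Let $h$ be the function $h_z$ of the column that is left out, so that $s'=s-c_*h/d$.

For the new column $z$, we have $z^\top Mz=-\mathbb E[\ell'(s')h_z]$. Also $-\mathbb E[\ell'(s')s^*]\le\Gamma(M)$. Smoothness and Lemma 10, followed by convexity, give

$$\mathbb E_z\,L\Big(s'+\frac{c_*}dh_z\Big)\le L(s')-\frac{\Gamma(M)}d+\frac\epsilon{2d}+\frac{\beta c_*^2}{2d^2}\le L\Big(s'+\frac{s^*}d\Big)+\frac\epsilon{2d}+\frac{\beta c_*^2}{2d^2}.$$

Next write

$$s'+\frac{s^*}d=\Big[\Big(1-\frac1d\Big)s+\frac{s^*}d\Big]+\frac{s-c_*h}d .$$

Over the choice of the column, the last term has mean zero and second moment at most $c_*^2/d^2$, for every example. By smoothness and convexity,

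$$\mathbb E_h\,L\Big(s'+\frac{s^*}d\Big)\le\Big(1-\frac1d\Big)L(s)+\frac{L^*}d+\frac{\beta c_*^2}{2d^2}.$$

All these scores lie in $[-c_*,c_*]$. The expected excess loss $\mathcal E_t$ after $t$ replacements thus satisfies

$$\mathcal E_{t+1}\le\Big(1-\frac1d\Big)\mathcal E_t+\frac1d\Big(\frac{\beta c_*^2}d+\frac\epsilon2\Big).$$

Since $\mathcal E_0\le3$ and $c_*^2<3.19$, the bound follows after $\lceil d\ln(6/\epsilon)\rceil$ replacements. □

*Proof of Corollary 2.* Apply Theorem 1 to the empirical loss $\hat L$. Its benchmark value is at most $L^*$ in expectation. Every $s_Z$ lies in $c_*$ times the convex hull of at most $2^n$ functions $h_z$, each bounded by 1. Symmetrization, contraction and Massart's finite-class bound give

$$\mathbb E\max_Z\big(L(s_Z)-\hat L(s_Z)\big)\le2c_*\sqrt{2n\ln2/m}\le5\sqrt{n/m}.\qquad\square$$

*Proof of Corollary 3.* Use random edges with $g=-1$ as gradient samples. With total edge weight 1, the cut given by $z$ has weight $(1+z^\top Mz)/2$. Hence $(1+\Gamma(\widetilde M))/2$ is at least the maximum cut weight, which is at least $1/2$.

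Run Algorithm 3 and one probe $x$. Each vertex copies the sign of $x$ in a random one of its cells. By the rounding inequality of Goemans and Williamson [1995], using $\bar w$ from Lemma 9 in place of $x$ would give expected weight at least $0.8785\,(1+\langle\widetilde M,X\rangle)/2$.

The signs of $x_i$ and $\bar w_i$ differ with probability at most $\sqrt\theta+\theta^{-1/2}\,\mathbb E\min(1,|x_i-\bar w_i|)$. Each cell is hit with probability at most $1/n$. By Lemma 9, the total loss in expected weight is $O(\sqrt\theta)$, including failed allocations. A small constant $\theta$ gives the ratio $0.878$, and Section 3 gives the resource bounds. □

### A.7 Proof of Theorem 4

*Proof.* (a) Take $k=n/2$ users and $k$ items, with label $\mathbf 1\{i=j\}$ on the pair $(i,j)$. Standard basis vectors fit these labels, so $L^*=0$. Let $\delta=1/(\sqrt d+1)$. With probability $\delta$, draw a uniform pair with $i=j$. Otherwise draw a uniform pair.

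The $k\times k$ score matrix $S$ of a $d$-dimensional table has rank at most $d$, so $\|S\|_F^2\ge(\mathrm{tr}S)^2/d$. Put $t=\mathrm{tr}S/k$. Since $k\ge d$,

$$\frac{\|S-I\|_F^2}{k^2}\ge\frac{t^2}d-\frac{2t}k+\frac1k\ge\frac{(t-d/k)^2}d .$$

The loss is therefore at least

$$\frac\beta2\Big[\frac{1-\delta}d\Big(t-\frac dk\Big)^2+\delta(1-t)^2\Big]\ge\frac\beta2\cdot\frac{(1-d/k)^2}{d/(1-\delta)+1/\delta}.$$

The last denominator equals $(\sqrt d+1)^2$.

(b) Put $k=6B$, and split the rows into groups of $k$ users and $k$ items. Sample uniformly from the $m=3nB$ user–item pairs that lie within a group. Give the pair $(i,j)$ the label $\sigma_{ij}/\sqrt k$, where $\sigma\in\{\pm1\}^m$. In each group, the unit vectors $\sigma_{i\cdot}/\sqrt k$ and $e_j$ fit these labels, so $L^*=0$.

Fix the decoder's randomness. It can then produce at most $2^{nB}$ score vectors, which we write as $S/\sqrt k$ with $S\in\mathbb R^m$. For uniformly random $\sigma$, each of them satisfies $\mathbb E\exp(\langle\sigma,S\rangle-\|S\|^2/2)\le1$. By Jensen's inequality,

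$$\mathbb E\min_S\|\sigma-S\|^2=m-2\,\mathbb E\max_S\big(\langle\sigma,S\rangle-\|S\|^2/2\big)\ge m-2nB\ln2 .$$

Averaged over $\sigma$ and the decoder's randomness, the loss is at least

$$\frac\beta{2k}\Big(1-\frac{2\ln2}3\Big)\ge\frac\beta{23B}.$$

Some fixed $\sigma$ attains this average. □
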